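\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\iD}{\mathrm{i}(\xi;\eta)}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BK}{\mathrm{K}}
\newcommand{\SL}{\mathrm{L}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Series Formulas for the Information Density of Gaussian Random Vectors:\\ A Short Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huffmann and Mittelbach expressed the probability density function (PDF) of the information density of two dependent, jointly Gaussian random vectors with nonsingular joint covariance matrix as a series of modified Bessel functions. Their proof inverts a characteristic function term by term. We give a short proof of the full theorem that uses no transform. The centered information density is conditionally Gaussian, and the series results from expanding an exponential function in the PDF of each summand of the conditional variance. All terms are nonnegative, and the only fact needed about the Bessel function is an integral that defines it. We also prove their formulas for the cumulative distribution function (CDF) and the central moments.
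\end{abstract}

\section{Introduction and Main Results}

Suppose that the joint distribution of two random variables $\xi$ and $\eta$ has a density with respect to the product of their marginal distributions. Their information density is then the random variable
\[
\iD=\log\bigg(\frac{\mathrm{dP}_{\xi\eta}}{\mathrm{d}(\mathrm{P}_\xi\otimes\mathrm{P}_\eta)}(\xi,\eta)\bigg),
\]
with the natural logarithm. Its mean is the mutual information $I=I(\xi;\eta)$, while its whole distribution enters the coding bounds for finite blocklength \cite{PPV}. Huffmann and Mittelbach \cite{HM} found explicit formulas for this distribution in the Gaussian case. The purpose of this paper is to prove these formulas more simply.

Throughout, $\xi$ and $\eta$ are jointly Gaussian vectors in $\R^p$ and $\R^q$ with covariance matrices $R_\xi$, $R_\eta$ and cross-covariance matrix $R_{\xi\eta}$ of rank $r\geq1$. Translations do not affect $\iD$, so we take the means to be zero. We assume that the covariance matrix of $(\xi,\eta)$ is nonsingular. This is equivalent to the assumption in \cite{HM} that $R_\xi$ and $R_\eta$ are nonsingular and $\iD$ exists. The canonical correlations $1>\varrho_1\geq\dots\geq\varrho_r>0$ are the nonzero singular values of $R_\xi^{-1/2}R_{\xi\eta}R_\eta^{-1/2}$.

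\subsection{Main theorems}

The three theorems below are Theorems 1--3 of \cite{HM}. To state them compactly, put
\[
w_i(k)=\frac{\varrho_r}{\varrho_i}\,\frac{(2k)!}{(k!)^2\,4^k}\bigg(1-\frac{\varrho_r^2}{\varrho_i^2}\bigg)^{k},\qquad 1\leq i\leq r,\quad k\in\No,
\]
where $0^0=1$. For $\bk=(k_1,\dots,k_{r-1})\in\No^{r-1}$ put
\[
w_\bk=\prod_{i=1}^{r-1}w_i(k_i),\qquad \alpha_\bk=\frac{r-1}{2}+k_1+\dots+k_{r-1}.
\]
Sums over $\bk$ run through $\No^{r-1}$. For $r=1$ they have a single term, with $w_\bk=1$ and $\alpha_\bk=0$. We write $\BK_\alpha$ for the modified Bessel function of the second kind and $\SL_\alpha$ for the modified Struve function.

\begin{theorem}[PDF of information density]\label{thm:pdf}
In the setting above, $\iD$ has the PDF
\begin{equation}\label{eq:pdf}
f(x)=\frac{1}{\varrho_r\sqrt{\pi}}\sum_{\bk}w_\bk\,
\frac{\BK_{\alpha_\bk}\big(|x-I|/\varrho_r\big)}{\Gamma\big(\alpha_\bk+\frac12\big)}
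\bigg|\frac{x-I}{2\varrho_r}\bigg|^{\alpha_\bk},\qquad x\neq I.
\end{equation}
For $r\geq2$ the formula extends to $x=I$: as $x\to I$, the function $f$ has a finite limit, which equals the sum of the limits of the terms.
\end{theorem}

The only earlier proof of Theorem~\ref{thm:pdf} known to us is the one in \cite{HM}, which follows Mathai \cite{Mathai}. It starts from Pinsker's representation of $\iD-I$ as an indefinite quadratic form in Gaussian variables \cite[Ch.~9.6]{Pinsker}. The characteristic function of this form is computed, expanded in binomial series, and inverted termwise by means of Basset's oscillatory integral. For $r=1$ the inversion integral is not absolutely convergent. The point $x=I$ takes three more ingredients: a proposition on $y^\alpha\BK_\alpha(y)$, the monotonicity of a quotient of gamma functions, and the identity $\sum_\bk w_\bk=1$, which is deduced from the CDF formula.

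We avoid these steps by writing the form as $\sum_i\varrho_iX_iY_i$ and conditioning on the $X_i$. What remains is a Gaussian variable whose variance is a \emph{positive} quadratic form. The exponential series then gives \eqref{eq:pdf} for all $r\geq1$ at once, and one inequality settles the point $x=I$.

Both ingredients of this argument are classical. The mixture formula \eqref{eq:mix} for a positive quadratic form goes back to Robbins and Pitman \cite{RP}, and Ruben \cite{Ruben} derived such mixtures by a conditional probability argument. Gaussian variables with gamma distributed variance are known to have Bessel densities \cite[Prop.~4.1.2]{KKP}. Gaunt \cite{Gaunt} used this to treat sums of identically distributed products of Gaussian variables, which covers equal canonical correlations; see also \cite[Sec.~2.4]{FGS}. Our contribution is to combine the two by expanding the conditional variance. Expanding the positive and negative parts of an indefinite form separately, as Barman and Vellaisamy \cite{BV} do for general gamma differences, leads instead to a double series of confluent hypergeometric functions. None of the results just mentioned is assumed below.

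\begin{theorem}[CDF of information density]\label{thm:cdf}
In the setting above, $\iD$ has the CDF $F(x)=\frac12+\operatorname{sgn}(x-I)\,\mathrm{V}(|x-I|)$, where $\mathrm{V}(0)=0$ and
\begin{equation}\label{eq:cdf}
\mathrm{V}(z)=\sum_\bk w_\bk\,\frac{z}{2\varrho_r}\bigg[
\BK_{\alpha_\bk}\Big(\frac{z}{\varrho_r}\Big)\SL_{\alpha_\bk-1}\Big(\frac{z}{\varrho_r}\Big)+
\BK_{\alpha_\bk-1}\Big(\frac{z}{\varrho_r}\Big)\SL_{\alpha_\bk}\Big(\frac{z}{\varrho_r}\Big)\bigg],\qquad z>0.
\end{equation}
\end{theorem}

As in \cite{HM}, this follows by integrating \eqref{eq:pdf}. The required antiderivative is quoted there from a table. We verify it with the product rule.

\begin{theorem}[Central moments of information density]\label{thm:mom}
In the setting above, the odd central moments of $\iD$ vanish, and for every integer $n\geq1$
\begin{equation}\label{eq:mom}
\E\big([\iD-I]^{2n}\big)=(2n)!\sum_{\substack{m_1,\dots,m_r\in\No\\ m_1+\dots+m_r=n}}\ \prod_{i=1}^r\frac{(2m_i)!}{4^{m_i}(m_i!)^2}\,\varrho_i^{2m_i}.
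\end{equation}
\end{theorem}

\subsection{Special cases}

If $\varrho_1=\dots=\varrho_r$, then $w_{\mathbf 0}=1$ and all other weights vanish. The series \eqref{eq:pdf} and \eqref{eq:cdf} reduce to the term of order $(r-1)/2$, and they describe a symmetric variance-gamma distribution \cite[Secs.~2.1 and 2.2]{FGS}. In particular, $f(x)=\BK_0(|x-I|/\varrho_1)/(\pi\varrho_1)$ for $r=1$. This function is unbounded near $I$, so the last assertion of Theorem~\ref{thm:pdf} needs $r\geq2$.

Section~\ref{sec:prelim} derives the product form of the information density from its definition and fixes the special functions. Section~\ref{sec:proofs} proves the three theorems, Section~\ref{sec:approx} reads off truncation bounds, and Section~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Information Density in Terms of Canonical Correlations}

The next lemma is Pinsker's representation \cite[Ch.~9.6]{Pinsker}, with each pair of variables rotated by $45$ degrees. We include a direct proof.

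\begin{lemma}[Product form]\label{lem:prod}
There are independent standard Gaussian random variables $X_1,\dots,X_r$, $Y_1,\dots,Y_r$ such that, almost surely,
\[
\iD-I=\sum_{i=1}^r\varrho_iX_iY_i.
\]
\end{lemma}

\begin{IEEEproof}
Take a singular value decomposition $R_\xi^{-1/2}R_{\xi\eta}R_\eta^{-1/2}=UDW^{\mathrm T}$. The vectors $\hat\xi=U^{\mathrm T}R_\xi^{-1/2}\xi$ and $\hat\eta=W^{\mathrm T}R_\eta^{-1/2}\eta$ are standard Gaussian with cross-covariance matrix $D$. Hence the pairs $(\hat\xi_i,\hat\eta_i)$, $i\leq r$, and the remaining coordinates are all independent. In the quotient of the joint PDF and the product of the marginal PDFs, the Jacobians and the remaining coordinates cancel.

For $i\leq r$ write $\hat\eta_i=\varrho_i\hat\xi_i+\sigma_i\zeta_i$ with $\sigma_i=(1-\varrho_i^2)^{1/2}$, so that $\zeta_i$ is standard Gaussian and independent of $\hat\xi_i$. The $i$-th pair contributes the conditional PDF of $\hat\eta_i$ given $\hat\xi_i$ divided by the PDF of $\hat\eta_i$, that is, $\sigma_i^{-1}e^{-\zeta_i^2/2}/e^{-\hat\eta_i^2/2}$. Therefore
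\[
\iD=-\sum_{i=1}^r\log\sigma_i+\sum_{i=1}^r\frac{(\hat\eta_i+\zeta_i)(\hat\eta_i-\zeta_i)}{2}.
\]
The jointly Gaussian variables $\hat\eta_i\pm\zeta_i$ are uncorrelated and have variances $2(1\pm\sigma_i)>0$. Let $X_i$ and $Y_i$ be these variables scaled to unit variance. The $i$-th term of the last sum is then $(1-\sigma_i^2)^{1/2}X_iY_i=\varrho_iX_iY_i$. Taking expectations gives $I=-\sum_i\log\sigma_i$.
\end{IEEEproof}

\subsection{Gamma Densities and Modified Bessel Function}

For $\beta>0$ let $g_\beta(s)=s^{\beta-1}e^{-s}/\Gamma(\beta)$, $s>0$, be the gamma PDF. We use three elementary facts: $X^2/2$ has the PDF $g_{1/2}$ if $X$ is standard Gaussian, $g_\beta*g_\gamma=g_{\beta+\gamma}$, and $\Gamma(k+\frac12)=\sqrt\pi\,(2k)!/(4^kk!)$ for $k\in\No$.

For $\alpha\in\R$ and $y>0$ the Bessel function can be defined by \cite[Eq.~10.32.9]{NIST}
\begin{equation}\label{eq:Kdef}
\BK_\alpha(y)=\int_0^\infty e^{-y\cosh u}\cosh(\alpha u)\dx u=\frac12\int_{-\infty}^\infty e^{\alpha u-y\cosh u}\dx u.
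\end{equation}
After the substitution $s=ye^u/2$ this reads
\begin{equation}\label{eq:K}
\Big(\frac y2\Big)^{\alpha}\BK_\alpha(y)=\frac12\int_0^\infty s^{\alpha-1}e^{-s-y^2/(4s)}\dx s.
\end{equation}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:pdf}}

All summands and integrands in this proof are nonnegative, so sums and integrals may be interchanged by Tonelli's theorem. Put
\[
a_i=\frac{\varrho_r}{\varrho_i}\in(0,1],\qquad S=\sum_{i=1}^r\frac{X_i^2}{2a_i^2},\qquad \phi_s(y)=\frac{e^{-y^2/(4s)}}{\sqrt{4\pi s}}.
\]

\emph{Step 1: Condition.} By Lemma~\ref{lem:prod}, $(\iD-I)/\varrho_r=\sum_iX_iY_i/a_i$. Given $X_1,\dots,X_r$, this variable is Gaussian with mean zero and variance $2S$, which is almost surely positive. Its PDF is therefore $h(y)=\E(\phi_S(y))$, and $f(x)=h\big((x-I)/\varrho_r\big)/\varrho_r$.

\emph{Step 2: Expand.} The $i$-th summand of $S$ has the PDF
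\[
\frac{a_i}{\sqrt{\pi s}}\,e^{-a_i^2s}
=\frac{a_i\,e^{-s}}{\sqrt{\pi s}}\sum_{k=0}^\infty\frac{(1-a_i^2)^ks^k}{k!}
=\sum_{k=0}^\infty w_i(k)\,g_{k+1/2}(s).
\]
For $i=r$ this is just $g_{1/2}$, because $a_r=1$. Convolving the $r$ densities shows that $S$ has the PDF
\begin{equation}\label{eq:mix}
\sum_\bk w_\bk\,g_{\alpha_\bk+1/2}.
\end{equation}

\emph{Step 3: Integrate.} By Steps 1 and 2, for all $y\in\R$,
\begin{equation}\label{eq:h}
h(y)=\sum_\bk w_\bk\,h_{\alpha_\bk}(y),\qquad\text{where}\quad h_\alpha(y)=\int_0^\infty\phi_s(y)\,g_{\alpha+1/2}(s)\dx s.
\end{equation}
For $y\neq0$ the sum is finite, since $\phi_s(y)$ is bounded in $s$, and \eqref{eq:K} gives
\begin{equation}\label{eq:halpha}
h_\alpha(y)=\frac{1}{2\sqrt\pi\,\Gamma(\alpha+\frac12)}\int_0^\infty s^{\alpha-1}e^{-s-y^2/(4s)}\dx s
=\frac{|y/2|^\alpha\,\BK_\alpha(|y|)}{\sqrt\pi\,\Gamma(\alpha+\frac12)}.
\end{equation}
This proves \eqref{eq:pdf}.

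\emph{The point $x=I$.} As $|y|\downarrow0$, monotone convergence gives $h(y)\uparrow h(0)$ and $h_\alpha(y)\uparrow h_\alpha(0)$. Since \eqref{eq:h} holds at $y=0$, it remains to see that $h(0)$ is finite. For $r\geq2$ we have $S\geq(X_1^2+X_2^2)/2$, and the latter variable has the PDF $g_1(s)=e^{-s}$. Thus
\[
h(0)=\E\big((4\pi S)^{-1/2}\big)\leq\int_0^\infty\frac{e^{-s}}{\sqrt{4\pi s}}\dx s=\frac12,
\]
and the theorem is proved. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cdf}}

Since $h$ is even, $F$ has the stated form with $\mathrm V(z)=\int_0^{z/\varrho_r}h(y)\dx y$. By \eqref{eq:h} and Tonelli's theorem, it suffices to show for $\alpha\geq0$ and $z>0$ that
\begin{equation}\label{eq:anti}
2\int_0^zh_\alpha(y)\dx y=\big(z^\alpha\BK_\alpha\big)\big(z^{1-\alpha}\SL_{\alpha-1}\big)+\big(z^{1-\alpha}\BK_{\alpha-1}\big)\big(z^\alpha\SL_\alpha\big).
\end{equation}
Here the argument $z$ is omitted, and by definition \cite[Eq.~11.2.2]{NIST}
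\begin{equation}\label{eq:L}
\SL_\alpha(z)=\sum_{n=0}^\infty\frac{(z/2)^{2n+\alpha+1}}{\Gamma(n+\frac32)\,\Gamma(n+\alpha+\frac32)}.
\end{equation}
With $c_\alpha=2^{1-\alpha}/\big(\sqrt\pi\,\Gamma(\alpha+\frac12)\big)$, the four factors in \eqref{eq:anti} have the standard derivatives
\begin{align*}
(z^\alpha\BK_\alpha)'&=-z^\alpha\BK_{\alpha-1},&
(z^{1-\alpha}\SL_{\alpha-1})'&=z^{1-\alpha}\SL_\alpha+c_\alpha,\\
(z^{1-\alpha}\BK_{\alpha-1})'&=-z^{1-\alpha}\BK_\alpha,&
(z^\alpha\SL_\alpha)'&=z^\alpha\SL_{\alpha-1}.
\end{align*}
The left column follows by differentiating \eqref{eq:K} and using $\BK_{-\mu}=\BK_\mu$. The right column follows by differentiating \eqref{eq:L} termwise. In the derivative of the right-hand side of \eqref{eq:anti}, the terms $\pm z\BK_\alpha\SL_\alpha$ and $\pm z\BK_{\alpha-1}\SL_{\alpha-1}$ cancel. What is left is $c_\alpha z^\alpha\BK_\alpha$, which equals $2h_\alpha(z)$ by \eqref{eq:halpha}.

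It remains to check that the right-hand side of \eqref{eq:anti} tends to zero as $z\downarrow0$. By \eqref{eq:Kdef}, $\BK_\mu$ increases with $|\mu|$, and by \eqref{eq:K}, $\BK_\mu=O(z^{-\mu})$ for $\mu>0$. Hence $\BK_\alpha\leq\BK_{\alpha+1/2}=O(z^{-\alpha-1/2})$ and $\BK_{\alpha-1}\leq\BK_{\alpha+1}=O(z^{-\alpha-1})$. As $\SL_{\alpha-1}=O(z^\alpha)$ and $\SL_\alpha=O(z^{\alpha+1})$, the right-hand side is $O(\sqrt z)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mom}}

Lemma~\ref{lem:prod}, the multinomial theorem, and independence give
\[
\E\big([\iD-I]^m\big)=m!\sum_{\ell_1+\dots+\ell_r=m}\ \prod_{i=1}^r\frac{\varrho_i^{\ell_i}}{\ell_i!}\,\big(\E(X_i^{\ell_i})\big)^2.
\]
A term vanishes unless every $\ell_i$ is even, which is impossible for odd $m$. For $\ell_i=2m_i$ the Gaussian moment is $\E(X_i^{2m_i})=(2m_i)!/(2^{m_i}m_i!)$, and \eqref{eq:mom} follows. \hfill$\blacksquare$

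\section{Approximations}\label{sec:approx}

Integrating \eqref{eq:mix} shows that $\sum_\bk w_\bk=1$, so \eqref{eq:h} is a mixture of probability densities. The error of a truncation is therefore controlled by the omitted weight. For rectangular index sets, the following bounds are the CDF bound in \cite[Th.~4]{HM} and the simplified PDF bound in the remark after that theorem.

\begin{corollary}[Truncation error]
Let $r\geq2$, $A\subset\No^{r-1}$, and $\varepsilon=1-\sum_{\bk\in A}w_\bk$. Define $f_A$ and $F_A$ by keeping only the terms with $\bk\in A$ in \eqref{eq:pdf} and \eqref{eq:cdf}. Then
\[
0\leq f(x)-f_A(x)\leq\frac{\varepsilon}{2\varrho_r},\qquad |F(x)-F_A(x)|\leq\frac{\varepsilon}{2},\qquad x\in\R.
\]
\end{corollary}

\begin{IEEEproof}
Each $h_{\alpha_\bk}$ is the function $h$ that belongs to $2\alpha_\bk+1\geq2$ equal canonical correlations. By the proof of Theorem~\ref{thm:pdf}, it is an even PDF bounded by $\frac12$. Being an even PDF, it has integral at most $\frac12$ over any interval $[0,z]$. Multiply these two bounds by $w_\bk$ and sum over $\bk\notin A$.
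\end{IEEEproof}

\section{Summary of Contributions}\label{sec:summary}

We proved the PDF, CDF, and moment formulas of Huffmann and Mittelbach under their original assumptions, starting from the definition of the information density. The proof of the PDF formula consists of conditioning, the exponential series, and the convolution rule for gamma densities. It needs no characteristic function, Fourier inversion, or oscillatory integral. It also explains the formula: the coefficients are the mixing probabilities of the conditional variance, and each Bessel term is a Gaussian PDF averaged over a gamma distributed variance.

\end{document}
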